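# Estimation of KL Divergence: Optimal Rates of Plug-in Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-in estimator of the Kullback-Leibler divergence $D(P\|Q)$ fits one distribution to $m$ samples from $P$, fits another to $n$ samples from $Q$, and reports the divergence between the fits. For alphabet size $k$ and density ratio at most $f$, add-constant smoothing is known to need $n\gg kf$, whereas $n\gg kf/\log k$ suffices for unrestricted estimators. This paper determines how much of the gap a better fitting rule can close. Among all rules that treat the symbols symmetrically, the minimax quadratic risk is of order
$$\Big(\frac km+\frac{kf}{n\log\log f}\Big)^2+\frac{\log^2f}{m}+\frac fn,$$
provided that $m\ge k$, $n\ge kf/\log\log f$ and $\log f\le k$. The gain $\log\log f$ does not involve the alphabet size. It disappears if the fit of $Q$ must preserve the order of the counts. Without symmetry, and for fits on any alphabet of size $K\ge k$, the gain is at most of order $\log\log(Kf)$ when $f\ge(\log\log (Kf))^2$. This bound is attained for $K\ge k^2$ and $\log(Kf)\le k$. In particular, no plug-in estimator is minimax rate-optimal.

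## I. Introduction

The Kullback-Leibler (KL) divergence between two data sources is usually computed by building a smoothed model of each source and comparing the models. Bu, Zou, Liang and Veeravalli [1] showed that this procedure is suboptimal on large alphabets when add-constant smoothing is used. We ask whether the loss is due to that smoothing rule or to the procedure itself, and what the best rule is.

Let $\mathcal M_{k,f}$ be the set of pairs of distributions on $[k]=\{1,\dots,k\}$ with $P_i\le fQ_i$ for all $i$. We observe independent histograms $M\sim\mathrm{Multinomial}(m,P)$ and $N\sim\mathrm{Multinomial}(n,Q)$, and estimate $D(P\|Q)=\sum_iP_i\log(P_i/Q_i)$. The risk of an estimator is
$$R(\hat D)=\sup_{(P,Q)\in\mathcal M_{k,f}}\mathbb E\big[(\hat D(M,N)-D(P\|Q))^2\big],$$
and $R^*$ is its infimum over all estimators.

**Definition 1.** A *plug-in estimator with $K$ output symbols* has the form
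$$\hat D(M,N)=D\big(\hat P(M)\,\|\,\hat Q(N)\big),$$
where $\hat P$ and $\hat Q$ are arbitrary maps into the distributions on $[K]$. They may depend on $k,m,n,f$. The estimator is *symmetric* if $K=k$ and both maps commute with permutations of $[k]$. It is *monotone* if it is symmetric and $N_i\ge N_j$ implies $\hat Q_i(N)\ge\hat Q_j(N)$.

Let $R_K$, $R_{\rm sym}$ and $R_{\rm mon}$ be the infima of the risk over these classes. For $K\ge k$,
$$R^*\le R_K\le R_{\rm sym}\le R_{\rm mon}.$$
Each fitted probability may depend on the whole histogram. Thus Good–Turing rules, absolute discounting and posterior means under exchangeable priors are all symmetric. Add-constant smoothing is also monotone.

### A. Notations

Throughout, $k\ge4$, $f\ge16$, and logarithms are natural. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $x\gg y$ means $x/y\to\infty$. We put
$$\Psi(\ell)=\Big(\frac km+\frac{kf}{n\ell}\Big)^2+\frac{\log^2f}{m}+\frac fn.$$
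We also write $d(x,y)=x\log(x/y)-x+y\in[0,\infty]$, so that $D(P\|Q)=\sum_id(P_i,Q_i)$. Finally, $\kappa=\lfloor(k-1)/2\rfloor\ge k/4$ and $H_j=\sum_{s=1}^j1/s$.

### B. Comparison to Related Problems

For $m\ge k$ and $n\ge10kf$, the augmented plug-in estimator of [1], which uses add-constant smoothing, has risk of order $\Psi(1)$. The same paper proves
$$R^*\asymp\Big(\frac{k}{m\log k}+\frac{kf}{n\log k}\Big)^2+\frac{\log^2f}{m}+\frac fn\tag{1}$$
when $m\gtrsim k/\log k$, $n\gtrsim kf/\log k$, $f\ge\log^2k$, $\log m\lesssim\log k$ and $\log^2n\lesssim k^{1-\epsilon}$. Han, Jiao and Weissman [2] independently obtained the minimax rate and analyzed another plug-in rule. The plug-in lower bounds in both papers compute the bias of a specified formula, and do not apply to other rules.

For a single distribution, a better fit can close the gap. Plugging in the profile maximum likelihood estimate is sample-optimal for entropy over a range of accuracies [3]. Acharya [4] and Charikar, Shiragur and Sidford [5] extend this to KL divergence, but they fit the pair $(P,Q)$ jointly from both samples. Our results show that joint fitting is necessary. Han [6] proves a different limitation, for a single fit that must serve all Lipschitz functionals at high accuracy. Here the functional is fixed, and the obstruction is present at constant accuracy.

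Several of our tools come from earlier work. The lower bounds start from the moment-matching priors of Wu and Yang [7], placed on rare symbols as in [1]. The rectangle argument is in the style of lower bounds on nonnegative rank [8]. The comparison of correlated and independent data is familiar from distributed estimation [9]. Our estimator combines a harmonic-number correction [10], [11] with Chebyshev weights of the kind used for support size [12], and it uses the ratio bound to control bias as in [1].

### C. Summary of Main Results

The first theorem places no restriction on the fitting rules.

**Theorem 1.** *Let $K\ge k$ and $\ell=\log\log(Kf)$. For all $m,n\ge1$,*
$$R_K\gtrsim\min\Big\{\frac{kf}{n\ell},\ \frac f{\ell^2},\ 1\Big\}^2.\tag{2}$$
*If moreover $K\ge k^2$, $\log(Kf)\le k$, $f\ge\ell^2$ and $m\ge n\ge kf/\ell$, then*
$$R_K\asymp\Big(\frac{kf}{n\log\log(Kf)}\Big)^2+\frac fn.$$

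For example, take $f=\log^2k$ and $m=n\asymp kf/\sqrt{\log k}$. Then $R^*\to0$ by (1), while every plug-in estimator with polynomially many output symbols has risk bounded away from zero.

The second theorem shows that the augmented plug-in estimator is rate-optimal among rules that preserve order.

**Theorem 2.** *If $m\ge k$ and $n\ge kf$, then $R_{\rm mon}\asymp\Psi(1)$.*

Our main theorem shows that symmetric rules can do better, and determines by how much.

**Theorem 3.** *If $\log f\le k$, $m\ge k$ and $n\ge kf/\log\log f$, then*
$$R_{\rm sym}\asymp\Big(\frac km+\frac{kf}{n\log\log f}\Big)^2+\frac{\log^2f}{m}+\frac fn.$$
*Moreover, for $\log f\le k$, we have $R_{\rm sym}\to0$ if and only if $m\gg\max\{k,\log^2f\}$ and $n\gg kf/\log\log f$.*

The iterated logarithm has the following intuition. A correction of degree $L$ divides the bias by $L$, but changes $\log\hat Q_i$ by an amount exponential in $L$. Since $\hat Q$ must sum to one, a rare symbol can be inflated by a factor of only about $f$ before normalization cancels the benefit. This limits $L$ to order $\log\log f$.

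## II. No Minimax Optimal Plug-in Estimator

A reduction to indistinguishable hypotheses cannot prove (2), since it would apply to all estimators. We instead construct two distinguishable experiments in which a plug-in estimator cannot have sufficiently different means.

### A. Poisson Sampling

Let $\lambda\in[0,\infty)^k$ be random, with $\Lambda=\sum_i\lambda_i\ge\Lambda_0\ge2n$, and put $Q=\lambda/\Lambda$. Given $\lambda$, draw independent $\tilde N_i\sim\mathrm{Poi}(\lambda_i)$, and let $G=\{\sum_i\tilde N_i\ge n\}$. On $G$, select $n$ of these observations uniformly without replacement and let $N$ be their histogram.

Given $\lambda$ and $G$, the law of $N$ is $\mathrm{Multinomial}(n,Q)$. The Chernoff bound gives $\mathbb P(G^c\mid\lambda)\le e^{-\Lambda_0/8}$.

For an estimator with risk $R<\infty$, let $Z=\hat D(M,N)$ on $G$ and $Z=0$ otherwise. If always $(P,Q)\in\mathcal M_{k,f}$ and $D(P\|Q)\le D_{\max}$, then
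$$\mathbb E|Z-D(P\|Q)|\le\varepsilon:=\sqrt R+e^{-\Lambda_0/8}D_{\max}.\tag{3}$$
The same construction applies to $(P,M,m)$ in place of $(Q,N,n)$.

### B. Lower Bound for Arbitrary Rules

We need Poisson mixtures that are close in ratio at every count, including very unlikely ones.

**Lemma 1.** *There are universal $c_0\in(0,1]$ and $c_1>0$ such that, for every integer $L\ge1$, there are probability measures $\nu_\pm$ on $[c_0/L,L]$ with*
$$\Delta:=\int\log\lambda\,d\nu_+-\int\log\lambda\,d\nu_-\ge c_1,$$
*whose Poisson mixtures $\pi_\pm$ satisfy $|\pi_+(j)-\pi_-(j)|\le2^{-L}(\pi_+(j)+\pi_-(j))$ for all $j\ge0$.*

*Proof.* See Appendix A. ∎

Given $L$, set
$$\rho=2^{-L},\qquad\Lambda_0=2n+2kL+\frac{kf}L,\qquad p=\frac{c_0f}{2L\Lambda_0}.$$
Then $kp\le1/2$ and
$$kp\asymp\min\{kf/(nL),\ f/L^2,\ 1\}.\tag{4}$$
For $\theta\in\{\pm1\}^{2\kappa}$, let $P^\theta$ put mass $p$ on each $i\le2\kappa$ with $\theta_i=-1$, and its remaining mass on symbol $k$. Under the prior $\Pi^\theta$, draw $\lambda_i\sim\nu_{\theta_i}$ independently for $i\le2\kappa$, and set $\lambda_k=\Lambda_0$. Any unused symbol has intensity zero.

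Since $\Lambda\le\Lambda_0+kL\le3\Lambda_0/2$, any $P^\theta$ and any $Q$ drawn from any $\Pi^{\theta'}$ have density ratio at most $\max\{3f/4,3/2\}\le f$. Their divergence is at most $kp\log f+kL/\Lambda_0$. Hence (3) holds with
$$D_{\max}=kp\,(\log f+L^2/c_0),\qquad\varepsilon\le\sqrt R+\rho D_{\max}.\tag{5}$$
We also record that
$$D(P\|Q)=\sum_iP_i\log P_i-P_k\log\Lambda_0+\log\Lambda-\sum_{i\le2\kappa}P_i\log\lambda_i.\tag{6}$$

**Proposition 1.** *The bound (2) holds.*

*Outline of Proof.* We generate $P$ and $Q$ either from a common random $\theta$ or from independent copies. A plug-in estimator is a nonnegative combination of indicators of rectangles in $(M,N)$. Hypercontractivity shows that a rectangle with sides of non-negligible probability is hardly more likely in the first experiment than in the second. The remaining rectangles lie in one event of small probability. Details are in Appendix B. ∎

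## III. Monotone Plug-in Estimators

**Proposition 2.** *If $n\ge kf$, then $R_{\rm mon}\gtrsim(kf/n)^2$.*

*Outline of Proof.* Consider two rare symbols whose $Q$-probabilities have ratio $2$. Dividing both probabilities by $4$ leaves the true log-ratio unchanged. For a monotone rule, it reduces the expected fitted log-ratio by at least half. The rule therefore cannot be accurate at both scales. Details are in Appendix C. ∎

The other terms in Theorem 2, and the matching upper bound, follow from the next section.

## IV. Minimax Quadratic Risk of Symmetric Plug-in Estimators

### A. Minimax Lower Bound

Under symmetry, the rectangle argument can be replaced by a comparison that loses nothing in the alphabet size. Let $\tau$ exchange $2j-1$ and $2j$ for every $j\le\kappa$.

**Lemma 2.** *In Section II-A, suppose that the $\lambda_i$ are independent and that*
$$\mathbb P(\tilde N_i=j)\le\Gamma_0\,\mathbb P(\tilde N_{\tau(i)}=j)\quad\text{for all }i,j.$$
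*Write $Z_P$ for the statistic $Z$ when the first distribution is a fixed $P$. Every symmetric plug-in estimator satisfies $\mathbb EZ_P\le\Gamma_0^2\,\mathbb EZ_{P\circ\tau}$. The same holds with the roles of the two distributions exchanged.*

*Proof.* Put $\psi_i(y)=\mathbb E_P\,d(\hat P_i,y)\ge0$. Independence of the samples and symmetry of $\hat P$ give
$$\mathbb EZ_P=\sum_i\mathbb E[\psi_i(\hat Q_i);G],\qquad\mathbb EZ_{P\circ\tau}=\sum_i\mathbb E[\psi_i(\hat Q_{\tau(i)});G].$$
Fix $i$, and exchange only the coordinates $i$ and $\tau(i)$ of $\tilde N$. This preserves $G$ and changes the probability of the vector by a factor of at most $\Gamma_0^2$. By symmetry of $\hat Q$, it exchanges the conditional laws of $\hat Q_i$ and $\hat Q_{\tau(i)}$. The claim follows term by term. The only property of $d$ used is nonnegativity, so the roles can be exchanged. ∎

**Proposition 3.** *For all $m,n\ge1$,*
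$$R_{\rm sym}\gtrsim\min\Big\{\frac{kf}{n\log\log f},1\Big\}^2+\min\Big\{\frac km,1\Big\}^2.$$

*Outline of Proof.* Apply Lemma 2 once to each sample. The first term uses the priors of Lemma 1. The second uses a perturbation of $P$ at the scale of the sampling noise, masked by rare larger perturbations. Details are in Appendix D. ∎

The variance terms are known [1], [2]. We include a short proof covering the range needed here.

**Lemma 3.** *Always $R^*\gtrsim\log^2f/m$. If $n\ge f$, then also $R^*\gtrsim f/n$.*

*Proof.* Use $P=(x,1-x)$ and $Q=(y,1-y)$. First fix $y=1/f$, and compare $x=1/2$ with $x=1/2+1/(4\sqrt m)$. Between these values, $\partial_xD\ge\log(f-1)$. Next fix $x=1/2$, and compare $y=1/f$ with $y=(1+\sqrt{f/n})/f$. Between these values, $|\partial_yD|\ge3f/14$. In both cases, the bound $D\le\chi^2$ for one observation shows that the sample laws have KL divergence at most $2$. Le Cam's two-point method [13] gives the claims. ∎

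### B. Minimax Upper Bound via Optimal Estimator

Fix an integer $1\le L\le n$. With $T_L$ the Chebyshev polynomial, write
$$F_L(y)=\frac{1-T_L(1-2y)}{2L^2y}=\sum_{j=0}^{L-1}a_jy^j,\qquad a_0=1.$$
Set $w(j)=a_j\big(\frac n{4L}\big)^j/\binom nj$ for $j<L$, and $w(j)=0$ for $j\ge L$. Define
$$r(j)=\sum_{s>j}\frac{w(s)}s,\qquad h_L(j)=\exp\big(H_j-H_n+r(j)\big).$$
Our fitting rules are
$$\hat P_i=\frac{M_i}m,\qquad\hat Q_i=\frac{h_L(N_i)}S,\qquad S=\sum_ih_L(N_i).\tag{7}$$
The resulting plug-in estimator equals $\tilde D_L+\log S$, where
$$\tilde D_L=\sum_i\hat P_i\log\frac{\hat P_i}{h_L(N_i)}.$$

**Lemma 4.** *We have $\sum_j|w(j)|\le3^L$ and $R(\tilde D_L)\lesssim(1+9^LL^4/k)\,\Psi(L)$.*

*Proof.* See Appendix E. ∎

**Proposition 4.** *With $L=1$, the estimator (7) is monotone and has risk $\lesssim\Psi(1)$. If $\log f\le k$ and $n\ge k\sqrt f$, then with $L=\lceil\frac14\log\log f\rceil$ it is symmetric and has risk $\lesssim\Psi(\log\log f)$.*

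*Proof.* Comparison with integrals gives $j/n\le e^{H_j-H_n}\le(j+1)/n$. For $L=1$ we have $r=0$, so $h_1$ is increasing and $1\le S\le1+k/n$. Lemma 4 gives the first claim.

In general $|r|\le3^L$, and $r(j)=0$ for $j\ge L$. Therefore
$$1-\frac{kL}n\le S\le1+\frac{kL\exp(3^L)}n.$$
For the second choice of $L$, we have $kL/n\le1/2$ and $3^L\le3(\log f)^{0.28}$. Thus $L^2\exp(3^L)\lesssim f$, which gives $|\log S|\lesssim kf/(nL)$. Also $9^LL^4\lesssim e^{4L}\lesssim\log f\le k$. Apply Lemma 4. ∎

### C. Larger Output Alphabets

**Proposition 5.** *Let $\ell=\log\log(Kf)$. If $K\ge k^2$, $\log(Kf)\le k$, $f\ge\ell^2$ and $n\ge kf/\ell$, then $R_K\lesssim\Psi(\ell)$.*

*Outline of Proof.* We oversmooth on the original symbols, so that the required correction has nearly nonnegative mean. We sum this correction over blocks and take positive parts. The result can be represented by additional output symbols of vanishing mass. Details are in Appendix F. ∎

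The theorems now follow. Theorem 1 combines Propositions 1 and 5 with Lemma 3. For $m\ge n$, the terms of $\Psi(\ell)$ involving $m$ are dominated by the others. Theorem 2 combines Propositions 2–4 with Lemma 3. Theorem 3 combines Propositions 3 and 4 with Lemma 3. The hypotheses of each rate formula imply $n\ge f$ and $n\ge k\sqrt f$.

## V. Conclusion

The factor gained in the effective size of the sample from $Q$ depends on the class of estimators as follows, under the conditions stated above.

| Estimators | Optimal gain, in order |
|---|---|
| Monotone plug-in | $1$ |
| Symmetric plug-in | $\log\log f$ |
| Plug-in with $K\ge k^2$ output symbols | $\log\log(Kf)$ |
| Unrestricted [1], [2] | $\log k$ |

For nonsymmetric rules with exactly $k$ output symbols, our bounds place the gain between $\log\log f$ and $\log\log(kf)$. These have the same order when $\log f\ge(\log k)^c$ for a fixed $c>0$. We have not determined this gain for smaller $f$, nor the optimal dependence on $m$ without symmetry.

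## Appendix A: Proof of Lemma 1

We use two results of [7], both restated in [1, Appendix D].

- There are universal $c,c',J_0>0$ such that, for integers $J>J_0$, every polynomial of degree at most $\lfloor cJ\rfloor$ has uniform distance at least $c'$ from $\log x$ on $[J^{-2},1]$.
- Over pairs $X,X'$ on a compact interval in $(0,\infty)$ with equal first $L$ moments, the maximum of $\mathbb E\log X-\mathbb E\log X'$ is twice the best degree-$L$ uniform approximation error of $\log x$ there.

Take $J\asymp L$ with $J>J_0$ and $cJ\ge L$, and rescale by $L/16$. This gives probability measures $\mu_\pm$ on $[c_0/L,L/16]$ with equal first $L$ moments and $\int\log\lambda\,d(\mu_+-\mu_-)\ge2c'$.

Put $\nu_\pm=\frac12\mu_\pm+\frac12\delta_L$, so that $\Delta\ge c'$. Expanding $e^{-\lambda}$ and cancelling the matched moments,
$$|\pi_+(j)-\pi_-(j)|\le\frac1{j!}\sum_{s\ge0:\,j+s>L}\frac{(L/16)^{j+s}}{s!}\le16^{-L}e^L\frac{L^j}{j!}.$$
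The common atom gives $\pi_+(j)+\pi_-(j)\ge e^{-L}L^j/j!$. Since $e^2/16<1/2$, the lemma follows. ∎

## Appendix B: Proof of Proposition 1

Fix a plug-in estimator with risk $R<\infty$, and abbreviate $D=D(P\|Q)$. Under $\mathbb P_1$, draw $\theta$ uniformly, set $P=P^\theta$, and draw $\lambda\sim\Pi^\theta$. Under $\mathbb P_0$, use independent copies of $\theta$ for $P$ and for $\lambda$. Only the last term of (6) depends on the coupling, so
$$\mathbb E_1D-\mathbb E_0D=\kappa p\Delta/2.\tag{8}$$

### A. Bound on Rectangles

Let $A$ be an event determined by $M$, and let $B$ be one determined by $G$ and $N$. Each has the same probability in both experiments, and they are independent under $\mathbb P_0$.

By Lemma 1, $\pi_\pm=\bar\pi(1\pm\rho\sigma)$, where $\bar\pi=(\pi_++\pi_-)/2$, $|\sigma|\le1$ and $\sum_j\bar\pi(j)\sigma(j)=0$. Thus the law of $\tilde N$ given $\theta$ can be generated in two steps. First flip each sign independently with probability $(1-\rho)/2$, obtaining $\theta'$. Then draw each $\tilde N_i$ from $\bar\pi(1+\theta_i'\sigma)$.

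Consequently, $\mathbb P_1(A\cap B)=\mathbb E[u(\theta)v(\theta')]$, where $u=\mathbb P(A\mid\theta)$ and $v=\mathbb P(B\mid\theta')$. The two-function hypercontractive inequality [14, Ch. 10] states that, for such $\rho$-correlated uniform signs,
$$\mathbb E[u(\theta)v(\theta')]\le\|u\|_{1+\rho}\|v\|_{1+\rho}.$$
Since $0\le u,v\le1$, the right side is at most $(\mathbb P(A)\mathbb P(B))^{1/(1+\rho)}$. If both events have probability at least $\rho/K$, we obtain
$$\mathbb P_1(A\cap B)\le\Gamma\,\mathbb P_0(A\cap B),\qquad\Gamma=(K/\rho)^{2\rho}.\tag{9}$$

### B. Bound on the Estimator

For $x,y\ge0$, direct integration gives
$$d(x,y)=\int_0^\infty\!\!\int_0^\infty\big(\mathbf 1\{y<s<t<x\}+\mathbf 1\{x<t<s<y\}\big)\frac{ds\,dt}s.$$
Hence $Z$ is a nonnegative integral of indicators of rectangles. Their sides belong to the $4K$ families
$$\{\hat P_z>t\}_t,\quad\{\hat P_z<t\}_t,\quad\big(G\cap\{\hat Q_z>s\}\big)_s,\quad\big(G\cap\{\hat Q_z<s\}\big)_s,\qquad z\in[K].$$
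Each family is nested. It is also finite, because there are finitely many histograms.

Let $\mathcal B$ be the union of all these events that have probability below $\rho/K$. Nesting gives $\mathbb P_1(\mathcal B)\le4\rho$. Outside $\mathcal B$, only rectangles satisfying (9) contribute to $Z$. Tonelli's theorem and (3) now give
$$\mathbb E_1D-4\rho D_{\max}-\varepsilon\le\mathbb E_1[Z;\mathcal B^c]\le\Gamma\,\mathbb E_0Z\le\Gamma(\mathbb E_0D+\varepsilon).$$
By (5) and (8),
$$\frac{c_1kp}8\le(1+\Gamma)\sqrt R+\big(\Gamma-1+(5+\Gamma)\rho\big)\,kp\,(\log f+L^2/c_0).\tag{10}$$
Take $L=\lceil C\ell\rceil$ with $C\ge10$. Then $L\ge C$, and both $\log K$ and $\log f$ are at most $e^{L/10}$. It follows that
$$\rho\,(L+\log K)(\log f+L^2/c_0)\to0\quad\text{as }C\to\infty,$$
uniformly in all other parameters. For a large universal $C$, we thus have $\Gamma\le2$, and the last term of (10) is at most $c_1kp/16$. Hence $\sqrt R\gtrsim kp$, and (4) completes the proof. ∎

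## Appendix C: Proof of Proposition 2

Fix a monotone estimator with risk $R<\infty$. By symmetry, each $\hat P_i$ is positive for some $M$. Finite risk at the uniform pair then forces $\hat Q_i(N)>0$ for all $i$ and $N$.

Let $q=1/(12n)$ and $p=fq/4$. For $s\in\{1,1/4\}^\kappa$, define $Q^s_{2j-1}=s_jq$ and $Q^s_{2j}=2s_jq$. For $\omega\in\{0,1\}^\kappa$, let $P^\omega$ put mass $p$ on each symbol $2j-\omega_j$. Both distributions put their remaining mass on symbol $k$. Then $Q^s_k\ge1/2$ and $(P^\omega,Q^s)\in\mathcal M_{k,f}$.

The $P^\omega$ are permutations of one another. By symmetry, $\mathbb E\hat P_i$ has one value $\alpha$ on the symbols $2j-\omega_j$, and one value $\alpha'$ on their partners. These values, the means of the other coordinates, and the expected entropy of $\hat P$ do not depend on $\omega$.

Put $\delta_j(s)=\mathbb E_{Q^s}\log(\hat Q_{2j}/\hat Q_{2j-1})$. Subtracting the biases at $(P^\omega,Q^s)$ and $(P^0,Q^s)$ gives
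$$\Big|\sum_j\omega_j\big((\alpha-\alpha')\delta_j(s)-p\log2\big)\Big|\le2\sqrt R.\tag{11}$$
Pairing each histogram with the one obtained by exchanging coordinates $2j-1$ and $2j$,
$$\delta_j(s)=\sum_{N:\,N_{2j}>N_{2j-1}}\mathbb P_{Q^s}(N)\big(1-2^{N_{2j-1}-N_{2j}}\big)\log\frac{\hat Q_{2j}(N)}{\hat Q_{2j-1}(N)}.$$
All terms are nonnegative by monotonicity, and each has $N_{2j}\ge1$. Changing $s_j$ from $1$ to $1/4$ raises $Q_k^s$ by at most $3q$. It therefore multiplies each term by at most $\frac14(1+6q)^n\le e^{1/2}/4<1/2$.

Draw $s$ uniformly and put $x_a=\sum_j\mathbb E[\delta_j(s);s_j=a]$. We have shown that $0\le x_{1/4}\le x_1/2$. Set $\omega_j=\mathbf 1\{s_j=a\}$ in (11) and average over $s$. With $u=\frac12\kappa p\log2$, this yields
$$|(\alpha-\alpha')x_a-u|\le2\sqrt R,\qquad a\in\{1,1/4\}.$$
If $\alpha\le\alpha'$, then $2\sqrt R\ge u$. Otherwise $u-2\sqrt R\le(u+2\sqrt R)/2$. In either case $\sqrt R\ge u/6\gtrsim kf/n$. ∎

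## Appendix D: Proof of Proposition 3

Fix a symmetric estimator with risk $R<\infty$, and let $\theta_i=(-1)^i$.

### A. The Term Involving $n$

Draw $\lambda\sim\Pi^\theta$. Note that $P^\theta\circ\tau=P^{-\theta}$, and by (6),
$$\mathbb ED(P^\theta\|Q)-\mathbb ED(P^{-\theta}\|Q)=\kappa p\Delta.$$
Lemmas 1 and 2 give $\mathbb EZ_{P^\theta}\le\Gamma\,\mathbb EZ_{P^{-\theta}}$, where $\Gamma=\big(\frac{1+\rho}{1-\rho}\big)^2\le1+16\rho$. By (3) and (5),
$$\frac{c_1kp}4\le(\Gamma-1)D_{\max}+(1+\Gamma)\varepsilon\le10\sqrt R+26\rho\,kp\,(\log f+L^2/c_0).$$
Take $L=\lceil C\log\log f\rceil$ with a large universal $C$. The last term is then at most $c_1kp/8$. Since $f/L^2\gtrsim1$, (4) gives the first term of the proposition.

### B. The Term Involving $m$

Let $\gamma\in(0,1/8]$ be a constant to be chosen, and set
$$\mu=8\log(1/\gamma)\max\{m/k,1\}\ge16,\qquad t=\frac1{7\sqrt\mu}.$$
All distributions in this part are supported on $[2\kappa]$. Independently for each $i$, let $U_i=\theta_i$ with probability $1-2\gamma$, and $U_i=\pm7$ with probability $\gamma$ each.

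Generate $P$ and $M$ as in Section II-A, with $\lambda_i=\mu e^{tU_i}$. Since $|tU_i|\le1/4$, we may take $\Lambda_0=k\mu/4\ge2m$, and then $e^{-\Lambda_0/8}\le\gamma$. Let $Q_i^\pm\propto e^{\pm t\theta_i}$. Then $Q^-\circ\tau=Q^+$, and all density ratios are at most $e$.

Suppose that $P\propto e^x$ and $Q\propto e^y$ with $\|x\|_\infty,\|y\|_\infty\le1$. Taylor's theorem for $\log\sum_ie^{x_i}$ shows that $D(P\|Q)$ is half the variance of $x-y$ under a distribution within a constant factor of uniform. Hence $D(P\|Q)\asymp\mathrm{Var}_{\rm unif}(x-y)$. This gives
$$D_{\max}\lesssim t^2,\qquad\mathbb ED(P\|Q^+)\lesssim\gamma t^2,\qquad\mathbb ED(P\|Q^-)\gtrsim t^2.\tag{12}$$
The last bound uses convexity of the variance and $\mathbb EU+\theta=(2-2\gamma)\theta$.

We next compare the laws of the counts. For $|s|\le7t$,
$$\frac{\mathbb P(\mathrm{Poi}(\mu e^s)=j)}{\mathbb P(\mathrm{Poi}(\mu)=j)}=e^{s(j-\mu)}e^{-\mu(e^s-1-s)},$$
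and the last factor lies in $[e^{-1},1]$. Put $y=e^{t(j-\mu)}$. When $\theta_i=\pm1$, the probability of count $j$, divided by $\mathbb P(\mathrm{Poi}(\mu)=j)$, lies in $[Y_\pm/e,Y_\pm]$, where
$$Y_\pm=(1-2\gamma)y^{\pm1}+\gamma y^7+\gamma y^{-7}.$$
The weighted AM–GM inequality gives
$$y=\gamma^{-1/4}(y^{-1})^{3/4}(\gamma y^7)^{1/4}\le\gamma^{-1/4}Y_-.$$
Thus $Y_+\le2\gamma^{-1/4}Y_-$, and likewise with the signs exchanged. Lemma 2 applies with $\Gamma_0=2e\gamma^{-1/4}$. Together with (3) and (12), it yields
$$t^2\lesssim\mathbb ED(P\|Q^-)\le\varepsilon+\Gamma_0^2\big(\mathbb ED(P\|Q^+)+\varepsilon\big)\lesssim\gamma^{1/2}t^2+\gamma^{-1/2}\sqrt R.$$
The implied constants do not depend on $\gamma$. A small universal $\gamma$ therefore gives $\sqrt R\gtrsim t^2\asymp\min\{k/m,1\}$. ∎

## Appendix E: Proof of Lemma 4

All roots of $F_L$ lie in $(0,1]$, so its coefficients alternate in sign. Since $\binom nj\ge(n/L)^j$ for $j<L$,
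$$\sum_j|w(j)|\le F_L(-1/4)=\frac{2(T_L(3/2)-1)}{L^2}\le3^L.$$
Write $g=\log h_L$ and $\xi_i=g(N_i)-\log Q_i$. Symbols with $P_i=0$ are omitted below.

### A. Bounds on the Bias

Let $X\sim\mathrm{Bin}(n,q)$ with $0<q<1$, and put $y=nq/(4L(1-q))$. By the definition of $w$,
$$W(q):=\mathbb Ew(X)=(1-q)^nF_L(y).$$
For $y=\sin^2\varphi\le1$, we have $F_L(y)=\sin^2(L\varphi)/(L^2\sin^2\varphi)$. For $y\ge1$, we have
$$|T_L(1-2y)|\le(4y)^L\le(1+4Ly/n)^n=(1-q)^{-n},$$
by Bernoulli's inequality and $n\ge L$. In both cases,
$$|W(q)|\le\min\Big\{1,\frac1{L^2y}\Big\}\le\min\Big\{1,\frac4{Lnq}\Big\}.$$
Now $g(j)-g(j-1)=(1-w(j))/j$ and $w(0)=1$. Differentiating the binomial law gives
$$q\frac{d}{dq}\mathbb Eg(X)=\mathbb E\big[X(g(X)-g(X-1))\big]=1-W(q).$$
Since $g(n)=0$, integration from $Q_i$ to $1$ yields
$$\mathbb E\xi_i=\int_{Q_i}^1\frac{W(q)}q\,dq,\qquad|\mathbb E\xi_i|\le\min\Big\{\frac4{LnQ_i},\frac4{\sqrt{LnQ_i}}\Big\}.\tag{13}$$
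For $L=1$ we have $W\ge0$, so also
$$\mathbb E[H_{N_i}-H_n]\ge\log Q_i.\tag{14}$$

### B. Bounds on the Variance

The Efron–Stein inequality [15, Ch. 3], applied by deleting one observation at a time, gives for any functions $\phi_i$
$$\mathrm{Var}\Big(\sum_i\phi_i(N_i)\Big)\le\sum_i\mathbb E\big[N_i(\phi_i(N_i)-\phi_i(N_i-1))^2\big].\tag{15}$$
Conditioning on $N$, we obtain for any $B\subseteq[k]$
$$\mathrm{Var}\Big(\sum_{i\in B}\hat P_i\phi_i(N_i)\Big)\le\sum_{i\in B}\Big(\frac{P_i}m\mathbb E\phi_i(N_i)^2+P_i^2\,\mathbb E\big[N_i(\phi_i(N_i)-\phi_i(N_i-1))^2\big]\Big).\tag{16}$$
We use the binomial bounds
$$\mathbb E\frac1{N_i+1}\le\frac1{nQ_i},\qquad\mathbb E\frac1{(N_i+1)(N_i+2)}\le\frac1{(nQ_i)^2}.$$
By Markov's inequality, $\mathbb P(N_i\le L)\lesssim(L/(nQ_i))^a$ for $a=1,2$. With $b=9^LL^4$ and $\beta=1/m+f/(nL)$, it follows that
$$9^L\Big(\frac{P_i}m+P_i^2\Big)\mathbb P(N_i\le L)\lesssim9^L\Big(\frac{Lf}{mn}+\frac{L^2f^2}{n^2}\Big)\le b\beta^2.\tag{17}$$
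The formula for the increments of $g$ gives
$$v_i:=\mathbb E\big[N_i(g(N_i)-g(N_i-1))^2\big]\le\frac4{nQ_i}+2\cdot9^L\,\mathbb P(N_i\le L).$$
By (13) and (15), $\mathbb E\xi_i^2\le16/(nQ_i)+v_i$. Substituting in (16) and using (17),
$$\mathrm{Var}\Big(\sum_i\hat P_i\xi_i\Big)\lesssim\frac fn+\frac{kf}{mn}+kb\beta^2\lesssim\frac fn+kb\beta^2.\tag{18}$$

### C. Bound on the Risk

Decompose the error as
$$\tilde D_L-D(P\|Q)=D(\hat P\|P)+\sum_i(\hat P_i-P_i)\log\frac{P_i}{Q_i}-\sum_i\hat P_i\xi_i.$$
The first term equals $m^{-1}\sum_id(M_i,mP_i)$. The Chernoff bound gives $\mathbb P(d(M_i,mP_i)\ge x)\le2e^{-x}$, so by Minkowski's inequality this term has $L^2$ norm at most $2k/m$.

The second term has second moment at most $m^{-1}\sum_iP_i\log^2(P_i/Q_i)\le(\log^2f+1)/m$, since $x\log^2x\le1$ on $[0,1]$.

The third term has mean at most $4kf/(nL)$ in absolute value by (13), and its variance is bounded by (18). Since $\Psi(L)=k^2\beta^2+\log^2f/m+f/n$, the lemma follows. ∎

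## Appendix F: Proof of Proposition 5

Let $K_0$ be a large universal constant. If $K\le\max\{f,K_0\}$, then $\ell\asymp\log\log f$, and Proposition 4 applies because $n\ge kf/\ell\ge k\sqrt f$.

Otherwise take $L=\lfloor\frac14\log\log K\rfloor\asymp\ell$, and define $b$ and $\beta$ as in Appendix E. For large $K_0$,
$$b\le\log K\le k,\qquad1+(L+1)^b\le\sqrt K.$$
Let $\hat P=M/m$ and $\bar h(j)=\exp(H_{\max\{j,L\}}-H_n)$. Put $\bar S=\sum_i\bar h(N_i)$ and $\bar Q_i=\bar h(N_i)/\bar S$. Since $f\ge L^2$,
$$0\le\log\bar S\le k(L+1)/n\le2k\beta.$$
The function $\phi=\log\bar h-\log h_L$ vanishes for $j\ge L$, and $|\phi|\le2\cdot3^L$. Its increments are $-(1-w(j))/j$ for $1\le j\le L$. By (13) and (14), $\mathbb E\phi(N_i)\ge-4/(LnQ_i)$.

Partition $[k]$ into at most $2k/b$ blocks $B$ of size at most $b$, and let $V_B=\sum_{i\in B}\hat P_i\phi(N_i)$. Writing $x_\pm=\max\{\pm x,0\}$, define
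$$\check D=D(\hat P\|\bar Q)+\sum_B(V_B)_+=\tilde D_L+\log\bar S+\sum_B(V_B)_-.$$
We have $\mathbb EV_B\ge-4b\beta$, and (16) and (17) give $\mathrm{Var}(V_B)\lesssim b^2\beta^2$. Hence $\|(V_B)_-\|_2\lesssim b\beta$, and the last sum has $L^2$ norm $\lesssim k\beta$. Lemma 4 gives $R(\check D)\lesssim\Psi(L)$.

It remains to express $\check D$ as a limit of plug-in estimators. Add an output symbol $(B,y)$ for each block $B$ and each $y\in\{0,\dots,L\}^B$. The total number of symbols is at most $k(1+(L+1)^b)\le K$.

For $\eta>0$, keep the weights $\hat P_i$ and $\bar Q_i$ on the original symbols. Give the symbol $(B,y)$ the respective weights
$$\eta\Big(\sum_{i\in B}\hat P_i\phi(y_i)\Big)_+\qquad\text{and}\qquad\eta\exp\Big(-\frac1\eta\mathbf 1\{y_i=\min(N_i,L)\text{ for all }i\in B\}\Big).$$
Normalize both weight vectors. The first depends only on $M$, and the second only on $N$.

As $\eta\to0$, both normalizing constants tend to $1$. In each block, the symbol matching $N$ contributes $(V_B)_+$ to the limiting divergence, and the other added symbols contribute zero. The plug-in estimator therefore converges to $\check D$, uniformly over the finitely many pairs $(M,N)$. Thus $R_K\le R(\check D)\lesssim\Psi(\ell)$. ∎

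## References

[1] Y. Bu, S. Zou, Y. Liang and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," *IEEE Trans. Inf. Theory*, 2018; arXiv:1607.02653.

[2] Y. Han, J. Jiao and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124.

[3] J. Acharya, H. Das, A. Orlitsky and A. T. Suresh, "A unified maximum likelihood approach for optimal distribution property estimation," ECCC TR16-186, 2016.

[4] J. Acharya, "Profile maximum likelihood is optimal for estimating KL divergence," *Proc. ISIT*, 2018.

[5] M. Charikar, K. Shiragur and A. Sidford, "Efficient profile maximum likelihood for universal symmetric property estimation," arXiv:1905.08448.

[6] Y. Han, "On the high accuracy limitation of adaptive property estimation," arXiv:2008.11964.

[7] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

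[8] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Math. Oper. Res.*, 2015.

[9] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[10] P. Grassberger, "Entropy estimates from insufficient samplings," arXiv:physics/0307138.

[11] Z. Zhang and M. Grabchak, "Nonparametric estimation of Kullback-Leibler divergence," *Neural Computation*, 2014.

[12] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
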